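# Coresets for $k$ Slabs on a Grid: Sharp Exponents in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge2$, $k\ge1$ and $\eta>0$, and write $k=qd+r$ with $0\le r<d$. Let $P\subset\mathbb R^d$ have integer coordinates in $[-\Delta,\Delta]$. We show that $P$ has a subset $Q$ of size $O(\varepsilon^{-dk-\eta}(\log\Delta)^{\alpha+\eta})$ such that whenever $k$ slabs of arbitrary widths cover $Q$, their $\varepsilon$-expansions cover $P$. Here $\alpha=k-1$ if $k\le d$, and $\alpha=k-q-r/(d-1)$ otherwise. For fixed $\varepsilon$, we prove that $\alpha$ cannot be lowered when $k\le d$ or $r\in\{0,d-2,d-1\}$. This includes every $k$ in two and three dimensions. The optimal exponent need not be an integer: for four slabs in $\mathbb R^3$ it is $5/2$.

## 1 Introduction

A *slab* in $\mathbb R^d$ consists of the points within some distance $\rho\ge0$ of a hyperplane. Its *$\varepsilon$-expansion* is obtained by replacing $\rho$ with $(1+\varepsilon)\rho$. A subset $Q\subseteq P$ is a *$(k,\varepsilon)$ coreset* of $P$ if, whenever $Q$ lies in a union of $k$ slabs, $P$ lies in the union of their $\varepsilon$-expansions. The slabs may have different widths. We regard $d\ge2$ and $k\ge1$ as constants, and write $\mathcal D=\mathbb Z^d\cap[-\Delta,\Delta]^d$, where $\Delta\ge2$.

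For one slab there are coresets whose size depends only on $\varepsilon$ and $d$ [1]. Har-Peled [8] showed that this fails for two slabs, and his example gives a lower bound of $\Omega(\log\Delta)$ for subsets of $\mathcal D$. Edwards and Varadarajan [5] proved that every $n$-point subset of $\mathcal D$ has a $(k,\varepsilon)$ coreset of size $O((\log\Delta/\varepsilon)^{f(d,k)})$, computable in $O(n(\log\Delta/\varepsilon)^{f(d,k)})$ time. Their recurrence gives $\log\Delta$ the exponent $(d+2)^{k-1}-1$.

That theorem underlies later algorithms for projective clustering [11, 6]. The closest subsequent result we know is due to Tukan et al. [10]. They state a bound of $(8j^3\log(d\Delta))^{O(jk)}$ for $k$ cylinders of equal radius around $j$-flats, with expansion by a constant factor.

We ask for the true exponent of $\log\Delta$. Write $k=qd+r$ with $0\le r<d$, let $m=\min\{q,\lfloor(d-r)/2\rfloor\}$, and define

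$$\alpha=\begin{cases}k-1&\text{if }k\le d,\\ k-q-\dfrac r{d-1}&\text{if }k>d,\end{cases}\qquad\qquad \beta=k-q-\frac r{r+m}.$$

**Theorem 1.** *Fix $\eta>0$. For $0<\varepsilon<1$, every set $P\subseteq\mathcal D$ of $n$ points has a $(k,\varepsilon)$ coreset of size $O(\varepsilon^{-dk-\eta}(\log\Delta)^{\alpha+\eta})$, where the constant depends only on $d,k,\eta$. A Las Vegas algorithm finds it in expected time $O(n(\log\Delta/\varepsilon)^{O(1)})$.*

**Theorem 2.** *There is a set $P\subseteq\mathcal D$ of $\Omega((\log\Delta)^\beta)$ points whose only $(k,\varepsilon)$ coreset, for any $0<\varepsilon<1$, is $P$ itself.*

We have $\alpha=\beta$ when $k\le d$ or $r\in\{0,d-2,d-1\}$. In these cases the worst-case coreset size for fixed $\varepsilon$ is $(\log\Delta)^{\alpha+o(1)}$. In the plane the exponent is $\lfloor k/2\rfloor$. In three dimensions its first values are as follows.

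| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Exponent from [5] | 4 | 24 | 124 | 624 | 3124 | 15624 |
| Optimal exponent | 1 | 2 | 5/2 | 3 | 4 | 9/2 |

When $k>d$ and $1\le r\le d-3$, a gap of less than one remains. The first such case is $d=4$, $k=5$, where we obtain $7/2$ and $11/3$. We do not claim that the dependence on $\varepsilon$ is optimal.

Theorem 1 also holds for cylinders around flats of any dimension. Indeed, if the expansion of a cylinder misses a point, then the cylinder lies in a slab whose expansion misses that point.

**Technique.** Instead of recursing on $k$ as in [5], we bound the size of a set in which every point is indispensable, and then build the coreset by sampling. We shrink such a set to a single point and record the fraction kept at each step.

Each slab has about $\log\Delta$ scales available. A step narrows the scales of $a$ slabs by a large factor $K$, while the set shrinks only by a factor of about $K^{a-1}$. We may therefore think of the slabs as jobs and of the dimensions as machines, with a factor $K$ saved in each unit of time. We show that $d$ jobs can run together only if none of them can be paused and later resumed. This forces the schedule to be long.

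**Why a fraction?** Four unit jobs on three machines take time $2$ without preemption and time $4/3$ with free preemption [9]. For slabs, preemption is possible at a price. A slab that uses two coordinates during the first part of its job can be paused, and later resumed on one coordinate. This gives a schedule of length $3/2$, and the exponent $4-3/2$.

Section 2 contains two preparatory lemmas. Section 3 derives Theorem 1 from a bound that is proved in Section 4. Section 5 proves Theorem 2.

## 2 Preliminaries

Logarithms are to base 2 unless a base is shown. Let $0<\theta<1$. A point $p$ is *$(k,\theta)$-exposed* against a set $S$ if there are affine functions $\ell_1,\dots,\ell_k$, called *witnesses*, such that

$$\ell_1(p)=\dots=\ell_k(p)=1,\qquad \min_i|\ell_i(x)|\le\theta\quad\text{for all }x\in S.$$

A set $C$ is *$(k,\theta)$-critical* if every $p\in C$ is $(k,\theta)$-exposed against $C\setminus\{p\}$.

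**Lemma 1.** *For a critical subset of $\mathcal D$, the witnesses can be chosen with coefficients of absolute value $\Delta^{O(1)}$, uniformly in $\theta$.*

*Proof.* Take a witness for $p$, and let $S$ be the points of the set at which its absolute value is at most $\theta$. Replace it by an affine $\ell$ that minimizes $\tau\ge0$ subject to $\ell(p)=1$ and $|\ell|\le\tau$ on $S$. This linear program has $d+2$ variables and integer data bounded by $\Delta$. Apply Cramer's rule to the equations defining a minimal optimal face. ∎

For a function $f$ on a finite set $C$, let $\operatorname{osc}f=\max_Cf-\min_Cf$. Replacing $C$ by a subset of size at least $|C|/a$ is said to *cost* $a$. Costs multiply, and oscillations never increase on passing to a subset.

Put $c=2k(d+1)\log(d+1)$. Two functions $z,z'$ with no zeros in $C$ are *comparable* if $\operatorname{osc}\log|z/z'|\le c$. The next lemma uses the familiar principle behind tropical linear spaces [2]: in a vanishing sum, the two largest terms have similar size.

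**Lemma 2.** *Let $Z$ be a list consisting of the constant $1$ and at most $k(d+1)$ other affine functions, none with a zero in $C$. At a cost depending only on $d$ and $k$, we can arrange the following.*

1. *The list is divided into at most $d+1$ classes. Each class $v$ has a representative $b_v$ comparable with all its members, and $1$ represents its own class.*
2. *Suppose there are exactly $d+1$ classes. Then for any two entries $z,z'$ of $Z$ and any class $v$, some $\gamma z+\gamma'z'$ with $(\gamma,\gamma')\ne(0,0)$ either vanishes on $C$ or is comparable with a representative other than $b_v$.*

*Proof.* Consider a nontrivial linear relation among at most $d+2$ functions with no zeros in $C$. At each point, its two largest terms in absolute value are nonzero and within a factor $d+1$ of each other. Keep the points where the most frequent such pair occurs. The logarithm of the absolute ratio of these two functions now has oscillation at most $2\log(d+1)$.

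Start with singleton classes. While the representatives are linearly dependent, use this observation to merge two classes, keeping one of the two representatives and preferring $1$. There are at most $k(d+1)$ merges, which gives (1).

If $d+1$ classes remain, their representatives form a basis of the affine functions. Treat the triples $(z,z',v)$ in turn. Choose a nontrivial combination $z^*$ of $z,z'$ whose coefficient on $b_v$ is zero. Keep either its zeros or its non-zeros, whichever are more numerous. In the second case, apply the observation to the expansion of $z^*$ in the basis. Either $z^*$ becomes comparable with a representative other than $b_v$, or two classes can be merged. In the latter event we merge them and stop, since (2) is then vacuous. ∎

## 3 The Coreset Construction

The construction rests on the following bound.

**Proposition 1.** *Fix $\eta>0$. For $0<\varepsilon<1$, every $(k,1/(1+\varepsilon))$-critical subset of $\mathcal D$ has $O(\varepsilon^{-dk}(\log\Delta)^{\alpha+\eta})$ points.*

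Let $\theta=1/(1+\varepsilon/3)$, and let the integer $N$ be the bound of Proposition 1 for $\varepsilon/3$ and $\eta/2$. First compute a $(k,\varepsilon/3)$ coreset $P_0$ of $P$ using the theorem of [5] quoted in the introduction. Set $Y=P_0$ and $Q=\emptyset$.

While $|Y|>4N$, draw a uniformly random $4N$-element subset $S$ of $Y$. Find the set $Y'$ of points of $Y\setminus S$ that are $(k,\theta)$-exposed against $S$. If $|Y'|\le|Y|/2$, add $S$ to $Q$ and replace $Y$ by $Y'$. When the loop ends, add $Y$ to $Q$.

### Running Time and Size

We use the sampling argument of Clarkson [4], in the form given by Gärtner and Welzl [7]. In any subset of $\mathcal D$, the points exposed against all the others form a critical set, so there are at most $N$ of them. By symmetry, a random point of $Y\setminus S$ is exposed against $S$ with probability at most $N/(4N+1)$. By Markov's inequality, each draw succeeds with probability at least $1/2$.

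Each success halves $Y$, so $|Q|=O(N\log(2|P_0|))$. Since $|P_0|$ is polynomial in $\log\Delta/\varepsilon$, this gives the size in Theorem 1.

The witnesses for a given point have $dk$ free coefficients. Their validity depends only on the signs of $2k|S|$ affine functions of these coefficients. Exposure can therefore be tested in $|S|^{O(dk)}$ time by examining a hyperplane arrangement. The time bound follows.

### Proof of Coreset Property

Suppose that $k$ slabs cover $Q$, but their $\varepsilon/3$-expansions miss some $p\in P_0$. For each slab, take the signed distance to its central hyperplane and divide by its value at $p$. These functions expose $p$ against every subset of $Q$. Hence $p$ was never discarded and belongs to $Q$, a contradiction.

So the $\varepsilon/3$-expansions cover $P_0$. As $(1+\varepsilon/3)^2\le1+\varepsilon$, the $\varepsilon$-expansions cover $P$.

## 4 The Size of Critical Sets

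We now prove Proposition 1. Let $C\subseteq\mathcal D$ be $(k,\theta)$-critical, with $\theta=1/(1+\varepsilon)$, and fix witnesses $\ell_i^p$ as in Lemma 1. Write $p\to_i y$ if $|\ell_i^p(y)|\le\theta$. Any two distinct points $p,y$ satisfy $p\to_i y$ for some *index* $i\in\{1,\dots,k\}$.

We repeatedly replace $C$ by a nonempty subset and stop as soon as $|C|=1$. The total cost bounds the original size.

Fix integers $K\ge2(d+1)$ and $M\ge1$, to be chosen in terms of $\eta$, and put $R=K^M$. Let $G$ be an integer that is sufficiently large in terms of $d,k,K,M$. The $O$-notation may depend on all these constants. The constants $c$, $B$ and $c_1$ depend only on $d$ and $k$.

### Representations

Each index $i$ carries a *representation* of some *rank* $t\le d+1$. It consists of affine functions $z_{i1},\dots,z_{it}$, coefficients $a_{ij}(p)\in[-1,1]$, an *error* $B_i$ and a *scale* $\lambda_i$, such that

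$$\Big|\ell_i^p(x)-\sum_{j=1}^ta_{ij}(p)z_{ij}(x)\Big|\le B_i,\qquad |z_{ij}(x)|\le2^{\lambda_{ij}}\qquad(p,x\in C).\tag{1}$$

Here

$$\lambda_{ij}=\lambda_iG^{g_{ij}},\qquad g_{ij}=(2k+1)\,2^{(d+1)i-j}.$$

This choice has two purposes. First, $\lambda_{i,j+1}\le\lambda_{ij}/G$. Second, a nonempty signed sum of the $g_{ij}$ over distinct pairs $(i,j)$ is a nonzero multiple of $2k+1$.

Initially the functions are the coordinates and the constant $1$, multiplied by the bound of Lemma 1. The rank is $d+1$, the error is $0$, and the scale is a number $L\ge2$ with $L=O(\log\Delta)$.

A representation can change in two ways. In the next two proofs we omit the subscript $i$ from $z_{ij}$, $a_{ij}$ and $\lambda_{ij}$. A *combination for $i$* is a function $\sum_j\gamma_jz_{ij}$ with the $\gamma_j$ not all zero.

**Lemma 3 (drop).** *Let $z$ be a combination for $i$, let $y\in C$, and let $X\subseteq C$. Suppose that every $p\in X$ satisfies $p\to_i y$ and $|z(p)|\le2^c|z(y)|$. Then on $X$ the rank of $i$ can be lowered by one, with new error $B_i+2^c(1+B_i)$ and new scale $\lambda_{i1}+c+2$.*

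*Proof.* Write $z=\sum_j\gamma_jz_j$. If $z(y)=0$, put $z_j'=z_j$. Otherwise put $z_j'=z_j-z_j(y)z/z(y)$. In both cases, on $X$ we have $\sum_j\gamma_jz_j'=0$ and $|z_j'|\le2^{\lambda_1+c+1}$.

For $p\in X$, (1) gives $|\sum_ja_j(p)z_j(y)|\le1+B_i$. Replacing $z_j$ by $z_j'$ thus adds at most $2^c(1+B_i)$ to the error. Use the linear relation to eliminate a $z_j'$ with largest $|\gamma_j|$. The remaining coefficients lie in $[-2,2]$. Halve them and double the functions. ∎

At the start, and after each change of representation, we *clean* it so that $|z_{ij}|\ge1$ on $C$ for all $j$. At cost $d+2$, either this holds or some fixed $z_{ij}$ has absolute value below $1$ throughout $C$. In the second case we delete that function, renumber the others, and repeat. A deletion also counts as a drop, with the error and scale updated as in Lemma 3.

Only drops will change the error, and each index has at most $d+1$ of them. All errors are therefore bounded by a constant $B=B(d,k)$.

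An index that reaches rank $0$ is *retired* by a grid argument like those of [3, 5]. At that moment $|\ell_i^p(x)|\le B$ for all $p,x\in C$. Choose $v_0,\dots,v_e\in C$ spanning a simplex of maximum volume in the affine hull of $C$. Every point of $C$ has the form $v_0+\sum_j\xi_j(v_j-v_0)$ with $|\xi_j|\le1$. Divide this cube of coefficients into cells of side at most $\varepsilon/(8dB)$, and keep the fullest cell, at cost $O(\varepsilon^{-d})$. Each $\ell_i^p$ now varies by at most $\varepsilon/4<1-\theta$. Hence $p\to_i y$ never holds again.

For a clean representation of rank $t\ge1$, define

$$u_{ij}=\log|z_{ij}|\in[0,\lambda_{ij}],\qquad \phi_i=\sum_{j=1}^t\frac{u_{ij}}{\lambda_{ij}}\in[0,d+1].$$

The next lemma lets us reduce all the numbers $\lambda_{ij}$ of an index by controlling the single function $\phi_i$.

**Lemma 4 (renewal).** *Suppose that $\operatorname{osc}\phi_i\le1/(2R)$ and that $\lambda_{ij}>G$ for all $j\le t$. Let $y\in C$ and $X\subseteq C$. Suppose that every $p\in X$ satisfies $p\to_i y$ and $|z_{ij}(p)|\ge|z_{ij}(y)|$ for all $j\le t$. Then on $X$ there is a representation of $i$ with the same rank and error, and with scale $\lambda_i/R$.*

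*Proof.* Put $w_j=z_j/z_j(y)$ and $w_{t+1}=0$. For $p\in X$, all terms of $\phi_i(p)-\phi_i(y)$ are nonnegative, so each is at most $1/(2R)$. Thus $|w_j|\le2^{\lambda_j/(2R)}$ on $X$.

Let $S_j(p)=\sum_{l\le j}a_l(p)z_l(y)$. Summation by parts gives

$$\sum_{j=1}^ta_j(p)z_j=\sum_{j=1}^tS_j(p)(w_j-w_{j+1}).$$

Since $p\to_i y$, we have $|S_t(p)|\le1+B$. Subtracting the terms after the $j$th yields

$$|S_j(p)|\le1+B+d\,2^{\lambda_j/G}\le N_j:=(1+B+d)\,2^{\lambda_j/(4R)}.$$

Take the new coefficients $S_j(p)/N_j$ and the new functions $N_j(w_j-w_{j+1})$. On $X$, the $j$th function has absolute value at most $2(1+B+d)2^{3\lambda_j/(4R)}$. This is at most $2^{\lambda_j/R}$, because $\lambda_j>G$ and $G$ is large. ∎

### One Round

The process runs in rounds, each with the following stages.

**Stage 1.** Apply Lemma 2 to the constant $1$ and all current functions $z_{ij}$. Then, as long as some unfrozen index $i$ has $\operatorname{osc}u_{ij}\le G$ for some $j$, pay $G$ to make $\operatorname{osc}u_{ij}\le1$ and declare $i$ *frozen*. It remains frozen until its next drop.

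An index that is neither retired nor frozen now satisfies $G<\operatorname{osc}u_{ij}\le\lambda_{ij}$ for all its functions. Call it *waiting* if its rank is at least $2$ and $\operatorname{osc}\phi_i\le1/(2R)$. Otherwise call it *running*.

**Stage 2.** Select indices according to the following lemma.

**Lemma 5.** *There are a set $A$ of running indices and functions $\psi_i$ on $C$, for $i\in A$, with these properties.*

*(a) $|A|\le d$, with equality only if all members of $A$ have rank $1$.*

*(b) Each running or frozen index has a list of at most $d+1$ combinations such that, whenever $\psi_i(p)<\psi_i(y)$ for all $i\in A$, some $z$ on its list satisfies $|z(p)|\le2^c|z(y)|$.*

*(c) Suppose that passing to a subset divides every $\operatorname{osc}\psi_i$ by at least $4K$. Then it divides $\operatorname{osc}\phi_i$ by at least $K$, for every $i\in A$ and also for every running $i$ of rank $1$.*

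*Proof.* For a class $v$, put $u_v=\log|b_v|$ and $\sigma_v=\operatorname{osc}u_v$. If $i$ is running and $z_{ij}$ lies in $v$, then $G-c<\sigma_v\le2\lambda_{ij}$. In particular $v$ is not the class of $1$, so the running indices use at most $d$ classes.

Form a bipartite multigraph between these classes and the running indices of rank at least $2$. A function $z_{ij}$ in class $v$ contributes an edge $iv$ if $\sigma_v\ge\lambda_{ij}/G$. For each edge,

$$|\log_G\sigma_v-\log_G\lambda_i-g_{ij}|\le1.$$

A cycle, including a pair of parallel edges, has at most $2k$ edges. Summing around it with alternating signs would give $|\sum\pm g_{ij}|\le2k$, which is impossible. The graph is therefore a forest.

For an index $i$ in this graph, the terms of $\phi_i$ that contribute no edge have total oscillation at most $(d+1)(c+1)/G$. Since $\operatorname{osc}\phi_i>1/(2R)$, the index has at least one neighbor.

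Call a running index *simple, with class $v$*, if it has rank $1$ and $z_{i1}$ lies in $v$, or if it has higher rank and $v$ is its only neighbor. For a simple index and the corresponding $j$,

$$\phi_i=u_v/\lambda_{ij}+\xi,\qquad \operatorname{osc}\xi\le\frac{\operatorname{osc}\phi_i}{4K}.\tag{2}$$

In rank $1$, this follows from $\operatorname{osc}\xi\le c/\lambda_{i1}$ and $\operatorname{osc}\phi_i>G/\lambda_{i1}$. In higher rank, it follows from $\operatorname{osc}\xi\le(d+1)(c+1)/G\le1/(8KR)$.

Let $U$ be the set of classes of simple indices. Form $A$ as follows.

- For each $v\in U$, choose one simple index $i$ with class $v$, of rank $1$ if possible, and put $\psi_i=u_v$.
- Add every index $i$ of the forest with no neighbor in $U$, and put $\psi_i=\phi_i$.

Suppose there are $e\ge1$ indices of the second kind, with $e'$ neighbors in all. Each has degree at least two, so $2e\le e+e'-1$. As $e'\le d-|U|$, we obtain $|A|\le d-1$. If there are none, then $|A|=|U|\le d$. When $|U|=d$ and some chosen index has rank at least $2$, remove one such index from $A$ and call its class $v^*$. This establishes (a). No running index of rank $1$ has class $v^*$.

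We verify (b) by cases. A frozen index has a function comparable with $1$. If $\psi_i=\phi_i$, then $\phi_i(p)<\phi_i(y)$ implies $|z_{ij}(p)|<|z_{ij}(y)|$ for some $j$. Every other running index has a function in a class $v\in U$. Unless $v=v^*$, this function suffices, because $|b_v(p)|<|b_v(y)|$.

If $v=v^*$, the index has rank at least $2$ and there are exactly $d+1$ classes. Part 2 of Lemma 2 supplies a combination that vanishes on $C$, or is comparable with $1$, or is comparable with the representative of a class in $U\setminus\{v^*\}$. Each possibility suffices.

Property (c) is immediate when $\psi_i=\phi_i$. The other indices concerned are simple, and their $u_v$ is one of the selected functions. If $\operatorname{osc}\phi_i=\rho$ initially, then (2) bounds the new oscillation by $2\rho/(4K)+\rho/(4K)<\rho/K$. ∎

**Stage 3.** If $A$ is empty, choose any $y\in C$, put $X=C\setminus\{y\}$, and go to Stage 4.

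Otherwise divide the range of each $\psi_i$ into $4K$ equal intervals. This partitions $C$ into cells indexed by $\{1,\dots,4K\}^{A}$. The cells lie on at most $|A|(4K)^{|A|-1}$ lines of direction $(1,\dots,1)$. Choose the line containing the most points, and consider its highest occupied cell.

If this cell holds at least half of the points of the line, replace $C$ by the cell and end the round. We call such a round an *advance*. Lemma 5(c) applies to it.

If not, let $y$ be a point in the cell, and let $X$ consist of the points in the lower cells of the line. Then $\psi_i(p)<\psi_i(y)$ for all $p\in X$ and $i\in A$.

**Stage 4.** At cost $k$, shrink $X$ so that $p\to_i y$ holds for one index $i$ and all $p\in X$. This index is not retired.

- If $i$ is running or frozen, Lemma 5(b) allows us to apply Lemma 3 at a further cost $d+1$.
- If $i$ is waiting, then at cost $d+2$ we reach one of two situations. Either $|z_{ij}(p)|<|z_{ij}(y)|$ for one $j$ and all $p\in X$, and we apply Lemma 3. Or $|z_{ij}(p)|\ge|z_{ij}(y)|$ for all $j$ and all $p\in X$, and we apply Lemma 4.

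Replace $C$ by $X$, clean the new representation, and retire $i$ if its rank is $0$.

### The Total Cost

Fix an index $i$, and let $\nu$ be its number of renewals. The number $\lambda_{i1}$ starts at $O(L)$. A renewal requires $\lambda_{i1}>G$ and divides it by $R$, while a drop increases it. Hence $\lambda_{i1}\ge1$ always, and each of the at most $d+1$ drops multiplies it by $O(1)$. It follows that

$$M\nu\le\log_KL+O(1).$$

While its rank is at least $2$, the index has at most $\nu+d$ representations. With each of them it belongs to $A$ in at most $M+1$ advances, since after that many we have $\operatorname{osc}\phi_i\le(d+1)/K^{M+1}\le1/(2R)$.

If it reaches rank $1$, it does so with $\operatorname{osc}u_{i1}\le\lambda_{i1}=O(L/R^\nu)$. From then until it is frozen or retired, *every* advance divides this oscillation by at least $K$. These advances number at most $\log_KL-M\nu+O(1)$, and afterwards the index never runs again.

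Number the advances consecutively. We have shown that there is a positive integer $h=(1+1/M)\log_KL+O(1)$ such that:

1. each index belongs to $A$ in at most $h$ advances;
2. the advances in which an index runs with rank $1$ form an interval of at most $h$ numbers.

There are thus at most $kh$ advances and at most $kh/M+O(1)$ other rounds. In particular, the process stops.

Call an advance *full* if $|A|=d$. By Lemma 5(a) and item 2, distinct full advances whose numbers are congruent modulo $h$ have disjoint sets $A$. Each residue class therefore contains at most $q=\lfloor k/d\rfloor$ full advances, and there are at most $qh$ in all.

For $|A|\le d-1$ we have $|A|-1\le\frac{d-2}{d-1}|A|$. For a full advance, the same holds after adding $\frac1{d-1}$ on the right. Summing over the advances and using item 1,

$$\sum(|A|-1)\le\frac{(d-2)k+q}{d-1}\,h=\Big(k-q-\frac r{d-1}\Big)h.$$

Also $|A|-1\le(1-1/k)|A|$, so the sum is at most $(k-1)h$. In all cases it is at most $\alpha h$.

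There are at most $k(d+1)$ freezings, of total cost $O(1)$. The initial cleaning costs $O(1)$, and the retirements cost $O(\varepsilon^{-dk})$. Apart from these, an advance costs at most $c_1K^{|A|-1}$ and any other round costs at most $c_1K^{d-1}$, where $c_1=c_1(d,k)$. The original set therefore has size

$$O\!\left(\varepsilon^{-dk}\,L^{(1+1/M)(\alpha+kd/M+2k\log_Kc_1)}\right).$$

For large $K$ and $M$, the exponent of $L$ is at most $\alpha+\eta$. This proves Proposition 1, and with it Theorem 1. ∎

## 5 The Lower Bound Construction

As in Har-Peled's example [8], we use geometrically spaced coordinates whose exponents have a constant sum. We impose this condition separately on the digits of the exponents, following a schedule. The notation of Section 4 is no longer in force, and in the next lemma $r,m,k$ are free parameters.

**Lemma 6.** *Let $r\ge1$ and $m\ge0$ satisfy $r+2m\le d$, and let $k=md+r$. Then $\mathcal D$ contains a $(k,1/4)$-critical set of size $\Omega((\log\Delta)^{k-m-r/(r+m)})$.*

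*Proof.* Put $s=r+m$ and $T=ms+r$. We define $k$ jobs, each occupying $s$ of the time slots $1,\dots,T$.

- For $1\le a\le r$, the *leading* job $(a,0)$ occupies slots $1,\dots,s$.
- For $1\le a\le r$ and $1\le b\le m$, the *split* job $(a,b)$ occupies slot $a$ and slots $s+(b-1)(s-1)+1,\dots,s+b(s-1)$.
- For $1\le j\le d-r$ and $1\le b\le m$, the *plain* job $[j,b]$ occupies slots $r+(b-1)s+1,\dots,r+bs$.

**Assignments.** Let $N$ be a large integer. An *assignment* gives each job a digit from $\{1,\dots,N\}$ in each of its slots. By the pigeonhole principle, there is a family of $\Omega(N^{ks-T})$ assignments in which the digit sum of each slot is constant.

Put $W=8(m+1)N$. If job $J$ has digits $g_1,\dots,g_s$ in time order, define

$$h_J=4g_1W^{s-1},\qquad f_J=4\sum_{l=2}^sg_lW^{s-l},\qquad e_J=h_J+f_J.$$

Let $F_{a,b}=f_{(a,0)}+\dots+f_{(a,b)}$. Then $F_{a,b}\le W^{s-1}$, and both $e_J$ and $h_{(a,b)}+F_{a,b}$ are at most $W^s$.

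**Points.** Put $\delta=2^{-2W^s}$, and define

$$\omega_a=\sum_{b=0}^m2^{-F_{a,b}},\qquad \pi_j=\sum_{b=1}^m\delta^{r+b}\,2^{-e_{[j,b]}}.$$

Successive terms of $\omega_a$ decrease by a factor of at least $16$, so $0<\omega_a\le2$. The point of an assignment has coordinates $(w_1,\dots,w_r,x_1,\dots,x_{d-r})$, where $w_a=2^{-h_{(a,0)}}\omega_a$,

$$x_{2b-1}=\sum_{a=1}^r\delta^a2^{-h_{(a,b)}}+\pi_{2b-1},\qquad x_{2b}=\sum_{a=1}^r\delta^a2^{-h_{(a,b)}}\omega_a+\pi_{2b}\tag{3}$$

for $1\le b\le m$, and $x_j=\pi_j$ for $j>2m$.

**Witnesses.** Fix an assignment in the family, with point $p$. Use primes for another assignment, with point $p'$. In the first slot where they differ, some job $J$ has a larger primed digit, because the digit sums agree. Say that $J$ is *responsible* for $p'$. Then $e_J'\ge e_J+4$.

For each $J$ we give an affine function $\ell_J$, depending only on the fixed assignment, such that $\ell_J(p)>0$ and $|\ell_J(p')|\le\ell_J(p)/4$ whenever $J$ is responsible for $p'$.

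We use one observation twice. Among assignments that agree with the fixed one in slots $1,\dots,a$, the $a$th terms of the sums in (3) are fixed affine functions of the point. The first is a constant, and the second is a constant multiple of $w_a$.

*Leading job $J=(a,0)$.* Take $\ell_J=w_a$. Then $\ell_J(p)\ge2^{-e_J}$ and $0<\ell_J(p')\le2\cdot2^{-e_J'}\le2^{-e_J}/8$.

*Plain job $J=[j,b]$.* If $J$ is responsible, the assignments agree through slot $r+(b-1)s$. By the observation, the terms of $x_j$ with a power of $\delta$ below $r+b$ sum to a fixed affine function. Subtract it from $x_j$ and divide by $\delta^{r+b}$. The resulting function has values $2^{-e_J}+O(\delta)$ at $p$ and $2^{-e_J'}+O(\delta)$ at $p'$.

*Split job $J=(a,b)$.* If $J$ is responsible, the assignments agree before slot $a$. Subtract the first $a-1$ terms from both expressions in (3) and divide by $\delta^a$. This gives affine functions $X,Y$ with

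$$X(p')=2^{-h_J'}+O(\delta),\qquad Y(p')=2^{-h_J'}\omega_a'+O(\delta),$$

and likewise at $p$. Let $\sigma=\sum_{l<b}2^{-F_{a,l}}$, computed from the fixed assignment, and take $\ell_J=Y-\sigma X$. Then

$$\ell_J(p)\ge2^{-h_J-F_{a,b}}-O(\delta),\qquad \ell_J(p')=2^{-h_J'}(\omega_a'-\sigma)+O(\delta).$$

If the first difference is in slot $a$, then $|\omega_a'-\sigma|\le2$ and $h_J'\ge h_J+4W^{s-1}\ge h_J+F_{a,b}+4$.

If it is in a later slot of $J$, then $h_J'=h_J$, the jobs $(a,l)$ with $l<b$ have unchanged digits, and $F_{a,b}'\ge F_{a,b}+4$. Hence $0<\omega_a'-\sigma\le2^{-F_{a,b}}/8$.

In both cases $|\ell_J(p')|\le2^{-h_J-F_{a,b}}/8+O(\delta)$.

For every job, the main term at $p$ is at least $\sqrt\delta$. The errors are therefore negligible for large $N$, and each ratio is at most $1/4$. Thus distinct assignments give distinct points, and the functions $\ell_J/\ell_J(p)$ show that these points form a $(k,1/4)$-critical set.

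All coordinates are bounded dyadic rationals with denominators $2^{O(N^s)}$. After scaling, the set fits in $\mathcal D$ for some $N=\Theta((\log\Delta)^{1/s})$, provided $\Delta$ is large. For bounded $\Delta$, a single point suffices. Finally, $(ks-T)/s=k-m-r/(r+m)$. ∎

*Proof of Theorem 2.* Critical sets can be multiplied. Fix $\theta<\theta'<1$, and let $P_1,P_2\subseteq\mathcal D$ be $(k_1,\theta)$-critical and $(k_2,\theta)$-critical, with witnesses as in Lemma 1. For a sufficiently large integer $H=\Delta^{O(1)}$, consider the $|P_1||P_2|$ distinct points $Hp_1+p_2$. Give such a point the witnesses

$$x\mapsto\ell_i^{p_1}\big((x-p_2)/H\big),\qquad x\mapsto\ell_i^{p_2}(x-Hp_1).$$

The second group handles the other points with the same $p_1$. At a point $Hp_1'+p_2'$, a function of the first group differs from $\ell_i^{p_1}(p_1')$ by at most $\Delta^{O(1)}/H\le\theta'-\theta$. The new set is thus $(k_1+k_2,\theta')$-critical, and its coordinates are $\Delta^{O(1)}$.

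Return to $k=qd+r$ and $m=\min\{q,\lfloor(d-r)/2\rfloor\}$. Lemma 6 with parameters $(d,0)$ gives a $(d,1/4)$-critical set of size $\Omega((\log\Delta)^{d-1})$. If $r=0$, multiply $q$ copies of it. Otherwise multiply $q-m$ copies with the set given by Lemma 6 for $(r,m)$.

Start from grids of size $\Delta^\gamma$, for a small constant $\gamma>0$, and let $\theta$ increase from $1/4$ to at most $1/3$ over the products. We obtain a $(k,1/3)$-critical set $P\subseteq\mathcal D$ of size $\Omega((\log\Delta)^\beta)$.

For $p\in P$, the slabs $\{x:|\ell_i^p(x)|\le1/3\}$ cover $P\setminus\{p\}$. A constant witness covers nothing, and we replace it by any slab far from $p$. For $\varepsilon<1$, the $\varepsilon$-expansions of these slabs miss $p$. Every $(k,\varepsilon)$ coreset of $P$ must therefore contain $p$. ∎
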